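\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\bm{T}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vu}{\bm{u}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\relint}{\operatorname{relint}}

\title[Intrinsic Volumes of Weighted Families of Cones]{Intrinsic Volumes of Weighted Families of Cones: The Klivans-Swartz relation and its converse}
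\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Klivans and Swartz, and more generally Amelunxen and Lotz, expressed sums of conic intrinsic volumes over the faces of a hyperplane arrangement through characteristic polynomials. In particular, these sums are invariant under linear transformations. This article extends the relation to weighted families of arbitrary polyhedral cones and proves its converse: we give a necessary and sufficient condition for a weighted sum of intrinsic volumes to be invariant, and compute the sum when it is. When the condition fails, stretching in a single generic direction already produces a transcendental function. The proofs rest on a determination of all algebraic relations among the solid angles of the linear images of an arrangement. In addition, all linear identities among the intrinsic volumes are listed and counted, and some applications are given.
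\end{abstract}

\maketitle

\section{Introduction}

The intrinsic volumes $v_0(C),\dots,v_d(C)$ of a polyhedral cone $C\subseteq\R^d$ are built from its internal and external angles, and like these they change when the cone is deformed by a linear map. It has been known since the angle-sum relations of Gram and Sommerville that certain combinations of such quantities nevertheless stay fixed~\cite{PS,McM}. A more recent example was found by Klivans and Swartz~\cite{KS}, following work of Drton and Klivans~\cite{DK}, and was generalized by Amelunxen and Lotz~\cite[Theorem~6.1]{AL}. If $\mR_j(\A)$ is the set of $j$-dimensional faces of a hyperplane arrangement $\A$, and $P_C(t)=\sum_kv_k(C)t^k$, then
\begin{equation}\label{eq:AL}
 \sum_{F\in\mR_j(\A)}P_F(t)=(-1)^j\chi_{\A,j}(-t),
\end{equation}
where $\chi_{\A,j}$ is the $j$th-level characteristic polynomial. As stressed in~\cite{AL}, the left-hand side is therefore invariant under $\GL(d)$, although its summands are not.

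This relation has since been strengthened in several ways. Schneider~\cite{Sch} exhibited its combinatorial core, and Aguiar, Bastidas and Mahajan~\cite{ABM} placed it in the Tits algebra. Lofano and Paolini~\cite{LP} and Kabluchko~\cite{Kab} proved a pointwise version, which also covers affine arrangements. Backman, Manecke and Sanyal~\cite{BMS1,BMS2} extended it to other notions of angle, to flags and to fan valuations, and proposed $\sum_CP_C(t)$ as the characteristic polynomial of a general fan. These extensions of~\eqref{eq:AL} evaluate particular sums attached to an arrangement. They leave open which other families of cones, or which other weights on the faces of an arrangement, obey a relation of this kind.

The aim of this article is to answer that question completely. Give real weights $w(C)$ to finitely many polyhedral cones, which may have different dimensions and may overlap, and let $\A$ be an arrangement from whose half-spaces they can be formed. Our main result, Theorem~\ref{thm:main}, states that $\sum_Cw(C)P_C(t)$ is invariant under $\GL(d)$ \emph{if and only if} the even part $\bar\phi$ of $\phi=\sum_Cw(C)1_C$ depends only on the smallest flat $L$ of $\A$ containing its argument. In that case
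\begin{equation}\label{eq:main}
 \sum_Cw(C)P_C(t)=\sum_{L}\bar\phi(L)\,\chi_{\A^L}(t),
\end{equation}
where $\A^L$ is the restriction of $\A$ to $L$. This contains~\eqref{eq:AL}. The theorem also gives the exact condition, and the value, for each single coefficient. When that condition fails, the coefficient is not even an algebraic function of the stretching factor under stretches in one generic direction.

The sufficiency of these conditions is elementary and close in spirit to~\cite{Sch,BMS2}. The main contribution is their necessity, which we derive from a statement about all polynomial identities: under a generic stretch, the only algebraic relations among the solid angles of the faces of $\A$ are that opposite faces have equal angles and that the angles in each flat add up to one (Theorem~\ref{thm:indep}). From this we also obtain a complete list of the linear identities among intrinsic volumes (Theorem~\ref{thm:linear}). It turns out that the coefficients of the polynomials $\chi_{\A,j}$, which give the invariant sums in~\eqref{eq:AL}, also count the degrees of freedom that remain.

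The closest earlier results in the converse direction that we know of concern equiprojective polytopes~\cite{HL,BP,Cou}, see Remark~\ref{rem:equi}. Our methods draw on Aomoto's description of spherical volumes as iterated integrals~\cite{Ao} and on the Heaviside functions of Varchenko and Gelfand~\cite{VG}. We do not discuss non-polyhedral cones, nor the arithmetic nature of the angles of one fixed arrangement.

Section~\ref{sec:prelims} collects preliminaries on angles and arrangements. Section~\ref{sec:indep} contains the algebraic independence theorem, and Section~\ref{sec:linear} the list of linear identities. Section~\ref{sec:KS} is devoted to the weighted Klivans-Swartz relation, its converse, and applications.

\subsection{Notation and conventions}
Vectors in $\R^d$ and linear maps are set in boldface, and $\subset$ means strict inclusion. All cones are polyhedral and non-empty, and all hyperplanes are linear. The indicator function of $C$ is $1_C$, and the even part of a function $\phi$ is $\bar\phi(\vx)=\frac12(\phi(\vx)+\phi(-\vx))$. An expression in the intrinsic volumes of some cones is called \emph{invariant} if it keeps its value when the same $\T\in\GL(d)$ is applied to all of them.

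\section{Preliminaries}\label{sec:prelims}

General references for this section are~\cite{AL} for cones and~\cite{Sta} for arrangements.

\subsection{Intrinsic volumes and angles}
We write $\F(C)$ for the set of faces of a cone $C$, and $\F_k(C)$ for those of dimension $k$. The solid angle $\alpha(C)$ is the standard Gaussian measure of $C$ in its linear span $\lin C$. The normal cone at a face $F$ is $N_FC=C^\circ\cap F^\perp$, where $C^\circ$ is the polar cone; it spans $F^\perp$. The internal and external angles are $\beta(F,C)=\alpha(C+\lin F)$ and $\gamma(F,C)=\alpha(N_FC)$, and
\begin{equation}\label{eq:vk}
 v_k(C)=\sum_{F\in\F_k(C)}\alpha(F)\,\gamma(F,C).
\end{equation}
The intrinsic volumes add up to one, satisfy $v_k(-C)=v_k(C)$, and vanish unless $\dim(C\cap-C)\le k\le\dim C$. They obey the Sommerville-Gr\"unbaum relation~\cite[Corollary~4.3]{AL}
\begin{equation}\label{eq:SG}
 (-1)^kv_k(C)=\sum_{F\in\F(C)}(-1)^{\dim F}v_k(F).
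\end{equation}
If $C$ is not a subspace, then by the Gauss-Bonnet relation~\cite[Corollary~4.4]{AL} those of even index and those of odd index each add up to $\frac12$.

Each $v_k$ is a valuation, and therefore extends to a linear functional on the span of the indicator functions of cones; see~\cite{Gro} and~\cite[Section~3.2]{BMS2}. For $\phi=\sum_Cw(C)1_C$ we may thus write $v_k(\T\phi)=\sum_Cw(C)v_k(\T C)$.

McMullen's relation (\cite{McM}, see also~\cite[Section~4]{AL}) states that
\[
 \sum_{F\subseteq G\subseteq C}(-1)^{\dim G-\dim F}\beta(F,G)\,\gamma(G,C)=0
\]
for every face $F\ne C$, the sum being over faces $G$. Solving for $\gamma(F,C)$ and iterating gives a sum over chains of faces,
\begin{equation}\label{eq:chain}
 \gamma(F,C)=(-1)^{\dim C-\dim F}\sum_{F=F_0\subset\dots\subset F_r=C}(-1)^r\prod_{m=1}^r\alpha(F_m+\lin F_{m-1}).
\end{equation}

Finally, we need Schl\"afli's differential formula~\cite{Mil}. For a smooth curve $\T_s$ in $\GL(d)$ and a cone $G$ of dimension $j$ it reads, in our normalization,
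\begin{equation}\label{eq:schlafli}
 \frac{d}{ds}\alpha(\T_sG)=\sum_{F\in\F_{j-2}(G)}\alpha(\T_sF)\,\frac{d}{ds}\beta(\T_sF,\T_sG).
\end{equation}
It is usually stated for spherical polytopes, that is, for pointed cones with $j\ge3$. It is trivial for $j\le2$, and the general case follows by projecting along the lineality space of $\T_sG$, which changes none of the angles.

\subsection{Arrangements and their cones}
Let $\A$ be a finite set of hyperplanes in $\R^d$. Their intersections, including $\R^d$, are the \emph{flats}. We denote the set of flats by $\mL$, and the set of those of dimension $j$ by $\mL_j$. For a flat $M$, let $\A^M$ be the arrangement induced in $M$, let $\mR(M)$ be the set of its closed regions, and let $M^\times$ be the set of points of $M$ that lie in no smaller flat. The $j$-dimensional \emph{faces} of $\A$ are the elements of $\mR_j(\A)=\bigcup_{M\in\mL_j}\mR(M)$.

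With $\mu$ the M\"obius function of $\mL$, ordered by reverse inclusion,
\[
 \chi_{\A^M}(t)=\sum_{L\subseteq M}\mu(M,L)\,t^{\dim L},\qquad
 \chi_{\A,j}(t)=\sum_{M\in\mL_j}\chi_{\A^M}(t)=\sum_{i=0}^ja_{ji}t^i .
\]
The sign of $\mu(M,L)$ is $(-1)^{\dim M-\dim L}$, and Zaslavsky's Theorem~\cite{Zas} states that $|\mR(M)|=\sum_{L\subseteq M}|\mu(M,L)|$.

An \emph{$\A$-cone} is an intersection of closed half-spaces bounded by hyperplanes of $\A$. If $F$ is a face of an $\A$-cone $C$, then $F$ and $C+\lin F$ are $\A$-cones and $\lin F$ is a flat. Any finitely many cones are $\A$-cones for a suitable $\A$, so no generality is lost by fixing an arrangement.

We denote by $\V$ the span of the indicator functions of the $\A$-cones. It consists of the functions that are constant on the relative interior of each face of $\A$, and the indicator functions of the faces form a basis. The subspace of functions that vanish outside the flats of dimension at most $j$ is denoted by $\V_j$.

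\subsection{Angle systems}
For a flat $M$ consider the affine space
\[
 U_M=\Big\{\omega\in\R^{\mR(M)}:\ \omega_F=\omega_{-F}\text{ for all }F,\ \sum_{F}\omega_F=1\Big\}.
\]
Its space of directions $\vec U_M$ consists of the vectors with the same symmetry and coordinate sum zero. Writing $e_F$ for the coordinate vectors, we have $\bar e_F:=\frac12(e_F+e_{-F})\in U_M$.

We call the points of $U=\prod_{M\in\mL}U_M$ \emph{angle systems}. They are the antipodally symmetric homogeneous sections of Aguiar and Mahajan~\cite[Chapter~11]{AM}. Each $\T\in\GL(d)$ gives an angle system $\alpha^{\T}=(\alpha(\T F))_F$.

For an $\A$-cone $D$, let $\omega(D)$ be the sum of the $\omega_F$ with $F\in\mR(\lin D)$ and $F\subseteq D$. For an $\A$-cone $C$ define a polynomial on $U$ by
\begin{equation}\label{eq:formal}
 V_k(C)=(-1)^{\dim C-k}\sum_{\substack{F_0\subset\dots\subset F_r=C\\ \dim F_0=k}}(-1)^r\,\omega(F_0)\prod_{m=1}^r\omega(F_m+\lin F_{m-1}).
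\end{equation}
By~\eqref{eq:vk} and~\eqref{eq:chain}, its value at $\alpha^{\T}$ is $v_k(\T C)$.

\section{Algebraic independence of solid angles}\label{sec:indep}

The angle systems $\alpha^{\T}$ depend on fewer than $d^2$ parameters, whereas the dimension of $U$ can be arbitrarily large for fixed $d\ge2$. In this section we show that they are nevertheless Zariski dense in $U$, and that one parameter is enough.

For a unit vector $\vu$ and a flat $L$, let $p_L$ be the squared length of the orthogonal projection of $\vu$ to $L$. We call $\vu$ \emph{generic} if the numbers $p_L$, $L\in\mL$, are pairwise distinct. Almost every $\vu$ is generic; the same condition appears in~\cite{LP}. The \emph{stretches} in direction $\vu$ are the maps
\[
 \T_s=\bm I+(\sqrt{1+s}-1)\,\vu\vu^\top,\qquad s>-1,
\]
which satisfy $\|\T_s\vx\|^2=\|\vx\|^2+s\langle\vu,\vx\rangle^2$. From now on we fix a generic $\vu$ and write $\omega(s)=\alpha^{\T_s}$.

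\begin{theorem}\label{thm:indep}
If a real polynomial $P$ on $\R\times U$ satisfies $P(s,\omega(s))=0$ for all $s$ in an open interval, then $P=0$.
\end{theorem}

We will use the theorem through the following consequence.

\begin{corollary}\label{cor:transfer}
Let $f(\T)$ be a real polynomial in the quantities $v_k(\T C)$, where $0\le k\le d$ and $C$ runs through the $\A$-cones. Let $\hat f$ be the same polynomial in the $V_k(C)$. The following are equivalent:
\begin{itemize}
\item[(a)] $f$ is constant on $\GL(d)$;
\item[(b)] $s\mapsto f(\T_s)$ is an algebraic function on some open interval;
\item[(c)] $\hat f$ is constant on $U$.
\end{itemize}
\end{corollary}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b). If $Q(s,f(\T_s))=0$ on an interval for a non-zero polynomial $Q$, then $Q(s,\hat f)$ vanishes on $\R\times U$ by Theorem~\ref{thm:indep}. Fixing $s$ with $Q(s,\cdot)\neq0$, we see that the polynomial $\hat f$ takes finitely many values, so it is constant.
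\end{proof}

Note that $U$ and the polynomials $V_k(C)$ are determined by $d$ and the sign vectors of the faces of $\A$. An invariant polynomial expression in the intrinsic volumes therefore takes the same value on all arrangements in $\R^d$ with the same oriented matroid.

The proof of Theorem~\ref{thm:indep} starts from a differential equation for $\omega(s)$. By a \emph{triple} we mean a chain $\tau=(L\subset N\subset M)$ of flats of consecutive dimensions.

Fix flats $L\subset M$ whose dimensions differ by two. In the plane $W=M\cap L^\perp$ choose orthonormal coordinates $(x_1,x_2)$ such that the projection of $\vu$, which has squared length $p_M-p_L>0$, lies on the second axis. The flats $N$ strictly between $L$ and $M$ cut $W$ into sectors. For each $F\in\mR(L)$, orthogonal projection to $W$ maps the faces $G\in\mR(M)$ containing $F$ bijectively to these sectors.

Define $b_{\tau,F}\in\R^{\mR(M)}$ as follows. For $G\supset F$, its $G$-coordinate is $+1$ if the sector of $G$, traversed counterclockwise, ends on $N$, and $-1$ if it starts on $N$. All other coordinates are zero. The coordinates of $b_{\tau,F}$ add up to zero, and the antipodal map takes $b_{\tau,F}$ to $b_{\tau,-F}$. Hence
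\[
 X_\tau(\omega)=\sum_{F\in\mR(L)}\omega_F\,b_{\tau,F}\in\vec U_M
\]
defines a vector field on $U$. We write $X_\tau P$ for the derivative of $P$ along it.

\begin{lemma}\label{le:ode}
There are real constants $\kappa_\tau\ne0$ such that
\[
 \omega'(s)=\sum_\tau g_\tau(s)\,X_\tau(\omega(s)),\qquad
 g_\tau(s)=\frac{\kappa_\tau}{(1+sp_N)\sqrt{(1+sp_L)(1+sp_M)}} .
\]
\end{lemma}

\begin{proof}
Let $F\subset G$ be as above. Then $\beta(\T_sF,\T_sG)$ is the normalized angle of the sector of $G$ with respect to the quadratic form on $W$ given by
\[
 \min_{\vy\in L}\|\T_s(\vx+\vy)\|^2=\|\vx\|^2+\frac{s\langle\vu,\vx\rangle^2}{1+sp_L}=x_1^2+\rho^2x_2^2,
 \qquad \rho=\sqrt{\frac{1+sp_M}{1+sp_L}} .
\]
Since $p_L<p_N<p_M$, the line $N\cap W$ has an equation $x_2=\lambda x_1$ with $\lambda^2=(p_N-p_L)/(p_M-p_N)$. In the coordinates $(x_1,\rho x_2)$, each of its two rays has polar angle $\arctan(\lambda\rho)$ up to an additive constant. From
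\[
 2\rho\rho'=\frac{p_M-p_L}{(1+sp_L)^2},\qquad
 1+\lambda^2\rho^2=\frac{(p_M-p_L)(1+sp_N)}{(p_M-p_N)(1+sp_L)}
\]
we get $\frac1{2\pi}\frac{d}{ds}\arctan(\lambda\rho)=g_\tau$, with $\kappa_\tau=\lambda(p_M-p_N)/4\pi$. So the derivative of $\beta(\T_sF,\T_sG)$ is the function $g_\tau$ for the line on which the sector ends, minus that for the line on which it starts. Inserting this in~\eqref{eq:schlafli} gives the claim.
\end{proof}

Let $K$ be the field of meromorphic functions on $(-1,\infty)$ generated by $\R(s)$ and the roots $\sqrt{1+sp_L}$, $L\in\mL$. It contains the $g_\tau$ and is closed under differentiation.

\begin{lemma}\label{le:primitive}
If $f\in K$ and $f'=\sum_\tau c_\tau g_\tau$ with $c_\tau\in\R$, then all $c_\tau$ vanish.
\end{lemma}

\begin{proof}
The polynomials $1+sp_L$ with $p_L\ne0$ have distinct zeros. The square roots of their square-free products therefore form a basis of $K$ over $\R(s)$, and differentiation preserves the line spanned by each basis element.

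Fix the outer flats $L,M$ of a triple and put $q=(1+sp_L)(1+sp_M)$. By genericity, $q$ determines $L$ and $M$. If $h\sqrt q$, with $h\in\R(s)$, is the corresponding component of $f$, then
\[
 h'+\frac{q'}{2q}\,h=\frac1q\sum_{\tau=(L\subset N\subset M)}\frac{c_\tau\kappa_\tau}{1+sp_N},
\]
where only $N$ varies in the sum. The points $-1/p_N$ are distinct and are not zeros of $q$. At such a point the left-hand side is regular if $h$ is, and has a pole of order at least two otherwise. It never has a simple pole there, so $c_\tau=0$.
\end{proof}

\begin{lemma}\label{le:kernel}
A real polynomial $P$ on $U$ with $X_\tau P=0$ for all triples $\tau$ is constant.
\end{lemma}

\begin{proof}
We first show that, for a fixed flat $M$, the vectors $b_{\tau,F}+b_{\tau,-F}$ with $\tau=(L\subset N\subset M)$ and $F\in\mR(L)$ span $\vec U_M$. Let $\zeta\in\vec U_M$ be orthogonal to all of them. As $\zeta$ is symmetric, it is orthogonal to each $b_{\tau,F}$.

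Fix $N\in\A^M$ and a positive side of $N$ in $M$. For $E\in\mR(N)$ let $J(E)=\zeta_{E^+}-\zeta_{E^-}$, where $E^+,E^-\in\mR(M)$ are the regions adjacent to $E$ on the positive and the negative side. Suppose that $E,E'\in\mR(N)$ share a facet $F$, with span $L$. They project to opposite rays of $N\cap W$, and a counterclockwise turn crosses $N$ in opposite directions at these rays. Hence
\[
 0=\langle\zeta,b_{\tau,F}\rangle=\pm\big(J(E)-J(E')\big).
\]
Any two regions of an arrangement are joined by a sequence of adjacent ones, so $J$ is constant. Symmetry of $\zeta$ gives $J(-E)=-J(E)$, so $J=0$. This holds for every $N$, so all coordinates of $\zeta$ are equal. Their sum is zero, and thus $\zeta=0$.

We now show by induction on $\dim M$ that $P$ does not depend on the component in $U_M$. Let $\tau$ and $F$ be as above. Since $P$ does not depend on the component in $U_L$, neither does its differential. We may therefore set this component equal to $\bar e_F$ in the equation $X_\tau P=0$, and conclude that the derivative of $P$ in direction $b_{\tau,F}+b_{\tau,-F}$ vanishes everywhere. These directions span $\vec U_M$.
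\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Choose affine coordinates on each $U_M$ and assign to them the degree $\dim M$. This is positive, as $U_M$ is a point when $\dim M\le1$. Denote the monomials in all these coordinates by $\xi^\nu$, and order them by total degree, breaking ties arbitrarily. This is a well-ordering. The derivative along $X_\tau$ of a coordinate on $U_M$ is an affine function on $U_L$, and all other coordinates have derivative zero. So $X_\tau$ strictly lowers the degree.

Suppose that a non-zero $P=\sum_\nu f_\nu\xi^\nu$, with coefficients $f_\nu\in K$, vanishes along $\omega(s)$ on the given interval, away from the poles of its coefficients. Choose $P$ with the smallest possible leading monomial, and divide by the leading coefficient. By Lemma~\ref{le:ode},
\begin{equation}\label{eq:derived}
 \sum_\nu f_\nu'\,\xi^\nu+\sum_\tau g_\tau\,X_\tau P
\end{equation}
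also vanishes along $\omega(s)$. All its monomials are smaller than the leading monomial of $P$, so it is the zero polynomial.

Let $c_{\tau,\nu}$ be the coefficient of $\xi^\nu$ in $X_\tau P$. We claim, by descending induction on the degree of $\xi^\nu$, that $f_\nu\in\R$ and $c_{\tau,\nu}=0$ for all $\tau$. Indeed, $c_{\tau,\nu}$ is a real linear combination of the coefficients in $P$ of monomials of higher degree, so it is real. The vanishing of~\eqref{eq:derived} gives $f_\nu'=-\sum_\tau c_{\tau,\nu}g_\tau$. Lemma~\ref{le:primitive} now yields $c_{\tau,\nu}=0$, and then $f_\nu'=0$.

Thus $P$ has real coefficients and $X_\tau P=0$ for all $\tau$. By Lemma~\ref{le:kernel}, $P$ is a non-zero constant, which is a contradiction.
\end{proof}

\begin{remark}
That Schl\"afli's formula presents spherical volumes as iterated integrals is due to Aomoto~\cite{Ao}. Differentiating a minimal relation is a standard device in differential algebra; see~\cite{DDMS} for its use with hyperlogarithms. The steps specific to our setting are Lemmas~\ref{le:ode}--\ref{le:kernel}.
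\end{remark}

\section{Linear identities and broken circuits}\label{sec:linear}

In this section we determine all linear identities among intrinsic volumes that persist under linear transformations. We call $(\phi_0,\dots,\phi_d)\in\V^{d+1}$ invariant if $\sum_kv_k(\T\phi_k)$ does not depend on $\T$. Let $[C]_k\in\V^{d+1}$ have the entry $1_C$ in position $k$ and zeros elsewhere. By Section~\ref{sec:prelims}, the following elements are invariant for every $\A$-cone $C$:
\begin{itemize}
\item[(R1)] $[C]_k$, if $C$ is a flat;
\item[(R2)] $[C]_k$, if $k>\dim C$ or $k<\dim(C\cap-C)$;
\item[(R3)] $[C]_k-[-C]_k$;
\item[(R4)] $(-1)^k[C]_k-\sum_{F\in\F(C)}(-1)^{\dim F}[F]_k$;
\item[(R5)] $\sum_k[C]_k$.
\end{itemize}

\begin{theorem}\label{thm:linear}
The invariant elements of $\V^{d+1}$ are spanned by {\rm(R1)--(R5)}. Those concentrated in a single position $k$ are spanned by {\rm(R1)--(R4)} for this $k$.

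Modulo constants, the functions $\T\mapsto v_k(\T F)$, with $F$ running through the faces of $\A$, span a space of dimension
\[
 \sum_{\substack{i\le k\le j,\ i<j\\ i\equiv j\equiv k\ (\mathrm{mod}\ 2)}}|a_{ji}|\quad\text{for fixed $k$,}
 \qquad
 \sum_{\substack{i<j\\ i\equiv j\ (\mathrm{mod}\ 2)}}\frac{j-i}{2}\,|a_{ji}|\quad\text{for all $k$ together.}
\]
\end{theorem}

The proof uses a basis of $\V$ that is better adapted to these identities than the faces are. The basis and the functionals that detect its elements go back to Varchenko and Gelfand~\cite{VG}, and the duality in Lemma~\ref{le:basis}(a) is that of Szenes~\cite{Sze}. We include proofs of the versions we need.

For each flat $M$ fix a linear order on $\A^M$, and for each $H\in\A^M$ a closed half-space $H^+$ of $M$ bounded by $H$. A set $S\subseteq\A^M$ has \emph{no broken circuit} if its normals are linearly independent and every non-empty $S'\subseteq S$ contains the least element of $\A^M$ that contains $\bigcap S'$. By the broken circuit theorem~\cite[Lecture~4]{Sta}, exactly $|\mu(M,L)|$ such sets have intersection $L$.

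For such an $S$ we call $B=M\cap\bigcap_{H\in S}H^+$ a \emph{basic cone}. Its \emph{type} is $(i,j)$, where $j=\dim M$ and $i=j-|S|$ is the dimension of its lineality space, and its \emph{rank} is $j-i$. There are $|a_{ji}|$ basic cones of type $(i,j)$. Writing $S=\{H_{i+1}<\dots<H_j\}$, we associate to $B$ the flats
\[
 N_m=M\cap H_{m+1}\cap\dots\cap H_j,\qquad i\le m\le j,
\]
each of which is the span of a face of $B$.

In general, a \emph{flag} is a chain of flats $N_p\subset\dots\subset N_q$ with $\dim N_m=m$. Given a flag, choose $\vz_p\in N_p^\times$ and $\vz_m\in N_m\setminus N_{m-1}$ for $m>p$. For $\e=(\e_{p+1},\dots,\e_q)\in\{\pm1\}^{q-p}$ and $\phi\in\V$ put
\[
 \vz_\e=\vz_p+\sum_{m=p+1}^q\e_m\eta^{m-p}\vz_m,\qquad
 \delta(\phi)=\sum_\e\e_{p+1}\cdots\e_q\,\phi(\vz_\e).
\]
Here $\eta>0$ is so small that each linear form defining a hyperplane of $\A$ takes, at $\vz_\e$ and at its partial sums, the sign of its first non-vanishing term. In particular, $\vz_\e$ lies in the relative interior of a face $F_\e\in\mR(N_q)$.

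\begin{lemma}\label{le:flag}
Let $D$ be an $\A$-cone with span $N_q$. Then $\delta(1_D)=0$ unless every $N_m$ is the span of a face of $D$. If this is the case and $N_p=D\cap-D$, then $\delta(1_D)=\pm1$ and $\delta(1_{-D})=(-1)^{q-p}\delta(1_D)$.
\end{lemma}

\begin{proof}
The case $q=p$ is clear. For $q>p$, two sign vectors that differ only in $\e_q$ give adjacent regions of $\A^{N_q}$ on the two sides of $N_{q-1}$. Their contributions cancel unless $D'=D\cap N_{q-1}$ is a facet of $D$. If it is, then $\delta(1_D)=\pm\delta'(1_{D'})$, where $\delta'$ belongs to the flag without $N_q$. The sign records the side of $N_{q-1}$ on which $D$ lies, so it is reversed for $-D$. The claims follow by induction.
\end{proof}

We say that a basic cone \emph{precedes} another if it has smaller dimension, or the same dimension and smaller rank.

\begin{lemma}\label{le:basis}
\begin{itemize}
\item[(a)] Let $B,B'$ be basic cones, the rank of $B'$ being at most that of $B$. If every flat in the flag of $B$ is the span of a face of $B'$, then $B'=B$.
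\item[(b)] The indicator functions of the basic cones of dimension at most $j$ form a basis of $\V_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The assumptions force $B$ and $B'$ to have the same rank and the same span $M$. Let $S,S'$ be their defining sets. Each $N_m\ne M$ in the flag of $B$ is the intersection of a non-empty subset of $S'$. This subset contains the least element of $\A^M$ containing $N_m$, which is $H_{m+1}$. So $S\subseteq S'$, and the two sets have the same size.

(b) By Zaslavsky's Theorem, the number of these cones is the number of faces of dimension at most $j$, which is $\dim\V_j$. In a non-trivial linear relation among them, choose a cone $B$ that occurs and precedes no other cone that occurs. Apply the functional $\delta$ of its flag. Cones with a different span contain none of the points $\vz_\e$, and other cones with the same span give zero by (a) and Lemma~\ref{le:flag}. Since $\delta(1_B)=\pm1$, this is a contradiction.
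\end{proof}

For a basic cone $B$ of type $(i,j)$, call the pair $(B,k)$ \emph{admissible} if $i<j$, $i\le k\le j$ and $i\equiv j\equiv k\pmod 2$. Call it \emph{reduced} if in addition $k>i$.

\begin{lemma}\label{le:reduced}
The polynomials $V_k(B)$, with $(B,k)$ reduced, are linearly independent modulo constants.
\end{lemma}

\begin{proof}
Suppose that a non-trivial linear combination $\Psi$ of them is constant. Among the pairs with non-zero coefficient choose $(B,k)$ with $B$ of maximal rank, and let $N_i\subset\dots\subset N_j$ be the flag of $B$.

To a flag $N_p\subset\dots\subset N_q$ with $q>p$ we associate the direction
\[
 \sum_\e\e_{p+1}\cdots\e_q\,\bar e_{F_\e}\in\vec U_{N_q}.
\]
The derivative of $\omega(D)$ in this direction is $\frac12(\delta(1_D)+\delta(1_{-D}))$ if $D$ spans $N_q$, and zero otherwise. Let $\partial_1$ be the derivative associated to $N_i\subset\dots\subset N_k$. Let $\partial_2$ be the one associated to $N_k\subset\dots\subset N_j$ if $k<j$, and the identity if $k=j$.

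Consider a polynomial $V_{k'}(B')$ that occurs in $\Psi$, and in it a term
\[
 \pm\,\omega(D_0)\cdots\omega(D_r),\qquad D_0=F_0,\quad D_m=F_m+\lin F_{m-1},
\]
of~\eqref{eq:formal} that is not annihilated by $\partial_1\partial_2$. Its factors are linear functions of different components of $U$. The spans of the faces of $D_m$ are spans of faces of $B'$, and for $m\ge1$ they all contain $F_{m-1}$.

By Lemma~\ref{le:flag}, some $D_m$ spans $N_k$ and has faces spanning $N_i,\dots,N_k$. If $k<j$, another $D_{m'}$ spans $N_j$ and has faces spanning $N_k,\dots,N_j$. Lemma~\ref{le:basis}(a) gives $B'=B$. If $m\ge1$, then $F_0\subseteq N_i$, which contradicts $k'>i$. So $m=0$, $k'=k$, and $F_0$ is the face of $B$ spanning $N_k$. If $k=j$, then $r=0$. If $k<j$, then $m'=r$ and $F_{r-1}\subseteq N_k$, so $r=1$.

Thus only one term can survive, namely $\omega(B)$ if $k=j$, and $-\omega(F_0)\,\omega(B+N_k)$ if $k<j$. Since $k-i$ and $j-k$ are even, Lemma~\ref{le:flag} shows that $\partial_1\partial_2$ maps it to $\pm1$. Hence $\partial_1\partial_2\Psi\ne0$, a contradiction.
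\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $B$ be a basic cone of type $(i,j)$, with span $M$ and defining set $S$. We expand
\[
 1_{-B}=1_M\prod_{H\in S}(1_M-1_{H^+}+1_H).
\]
Subsets of $S$ have no broken circuit, and terms with a factor $1_H$ lie in $\V_{j-1}$. So $1_{-B}$ equals $(-1)^{j-i}1_B$ plus a combination of basic cones preceding $B$. Likewise, the faces of $B$ other than $B$ are combinations of basic cones preceding $B$.

It follows that if $(B,k)$ is not admissible, then $[B]_k$ is a combination of (R1)--(R4) and of elements $[B']_k$ with $B'$ preceding $B$. Indeed, we use (R1) if $i=j$, (R2) if $k<i$ or $k>j$, (R3) if $j-i$ is odd, and (R4) if $j-k$ is odd. By induction, the admissible $[B]_k$ span the $k$th copy of $\V$ modulo (R1)--(R4). With (R5) we can also eliminate $[B]_i$ at each step, so the reduced pairs span $\V^{d+1}$ modulo (R1)--(R5).

By Lemma~\ref{le:reduced} and Corollary~\ref{cor:transfer}, the functions $v_k(\T B)$ with $(B,k)$ reduced are linearly independent modulo constants. For fixed $k$ the same is true of the admissible pairs. To see this, replace $v_k(\T B)$ by $\frac12-v_{k+2}(\T B)-\dots-v_j(\T B)$ whenever $k=i$, using Gauss-Bonnet; different cones $B$ then involve disjoint non-empty sets of reduced pairs.

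So no non-trivial combination of the remaining spanning elements is invariant, which proves the first two claims. The dimensions are the numbers of admissible pairs for the given $k$, and of reduced pairs, respectively.
\end{proof}

\begin{example}
Let $C\subset\R^d$ be a $d$-dimensional simplicial cone and $\A$ the set of its facet hyperplanes. For the natural choice of half-spaces, the basic cones are the cones $G+\lin F$, where $F\subseteq G$ are faces of $C$. By Lemma~\ref{le:reduced}, the functions $\omega(G+\lin F)$ with $\dim G-\dim F$ even and positive are part of a system of affine coordinates on $U$. By Theorem~\ref{thm:indep}, the corresponding $\frac12(3^d+1)-2^d$ internal angles $\beta(\T_sF,\T_sG)$ are algebraically independent over $\R(s)$.
\end{example}

\section{The Klivans-Swartz relation for weighted families}\label{sec:KS}

While Theorem~\ref{thm:linear} describes the invariant sums by generators, for a given family of cones one would like a test that can be read off from the family itself. In this section we give such a test, together with the value of the sum, and then apply it.

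Let $w$ assign a real weight to each $\A$-cone, and let $\phi=\sum_Cw(C)1_C$. For a flat $L$ and $(\vx,\vy)\in L\times L^\perp$ put
\[
 n_L(\vx,\vy)=\sum_Cw(C)\sum_{\substack{F\in\F(C)\\ \lin F=L}}1_F(\vx)\,1_{N_FC}(\vy),\qquad
 \bar n_L(\vx,\vy)=\frac14\sum_{\pm,\pm}n_L(\pm\vx,\pm\vy).
\]
For $\vx\in L^\times$, the number $n_L(\vx,\vy)$ is the total weight of the cones whose nearest point to $\vx+\vy$ lies in the relative interior of a face spanning $L$.

\begin{theorem}\label{thm:main}
Let $w$ be any real weighting of the $\A$-cones.
\begin{itemize}
\item[(a)] The polynomial $\sum_Cw(C)P_C(t)$ is invariant if and only if, for each flat $L$, the function $\bar\phi$ takes a constant value $\bar\phi(L)$ on $L^\times$. In this case
\[
 \sum_Cw(C)P_C(t)=\sum_{L\in\mL}\bar\phi(L)\,\chi_{\A^L}(t).
\]
\item[(b)] For fixed $k$, the sum $\sum_Cw(C)v_k(C)$ is invariant if and only if, for each $L\in\mL_k$, the function $\bar n_L$ equals a constant $c_L$ almost everywhere on $L\times L^\perp$. In this case
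\[
 \sum_Cw(C)v_k(C)=\sum_{L\in\mL_k}c_L .
\]
\item[(c)] If the condition in {\rm(b)} fails, then for every generic direction $\vu$ the function $s\mapsto\sum_Cw(C)v_k(\T_sC)$ is algebraic on no open interval.
\end{itemize}
\end{theorem}

To recover~\eqref{eq:AL}, give weight one to the $j$-dimensional faces of $\A$ and weight zero to all other cones. By Zaslavsky's Theorem, applied to the hyperplanes of $\A^M$ that contain $L$, a point of $L^\times$ lies in exactly
\[
 \sum_{M\in\mL_j}\ \sum_{L\subseteq N\subseteq M}|\mu(M,N)|
\]
of these faces. So the condition in (a) holds. Since $\sum_{L\subseteq N}\chi_{\A^L}(t)=t^{\dim N}$, the formula gives $(-1)^j\chi_{\A,j}(-t)$. For this weighting the count above is~\cite[Lemma~3.7]{BMS2}, applied in each $M$, and the fact that $n_L$ is constant almost everywhere is the main step in~\cite{Kab}.

Both converse statements are reduced to the following special case.

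\begin{lemma}\label{le:top}
If $\psi\in\V_j$ and $v_j(\T\psi)$ does not depend on $\T$, then $\bar\psi$ is constant on $M^\times$ for each $M\in\mL_j$.
\end{lemma}

\begin{proof}
Let $\psi_F$ be the value of $\psi$ on $\relint F$. Then $\psi-\sum_{F\in\mR_j(\A)}\psi_F1_F$ lies in $\V_{j-1}$, so $v_j(\T\psi)=\sum_F\psi_F\,\alpha(\T F)$. By Corollary~\ref{cor:transfer}, the function $\sum_F\psi_F\,\omega_F$ is constant on $U$. Let the component in $U_M$ run through the points $\bar e_F$, keeping the others fixed. This shows that $\psi_F+\psi_{-F}$ is the same for all $F\in\mR(M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Note that $v_k(\T\phi)=v_k(\T\bar\phi)$. M\"obius inversion gives $1_{L^\times}=\sum_{N\subseteq L}\mu(L,N)1_N$, and therefore
\[
 \sum_kv_k(\T1_{L^\times})\,t^k=\chi_{\A^L}(t)
\]
for every $\T$. This proves the sufficiency of the condition, and the formula.

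Conversely, suppose that $\psi\in\V_j$ is even and that all its intrinsic volumes are invariant. By Lemma~\ref{le:top} we can subtract a combination of the $1_{M^\times}$, $M\in\mL_j$, to obtain a function in $\V_{j-1}$ with the same two properties. Starting from $\bar\phi\in\V_d$ and ending in $\V_{-1}=0$, we see that $\bar\phi$ is a combination of the $1_{L^\times}$.

(b) We have $N_{\T F}(\T C)=\T^{-\top}N_FC$. Let $\bm g_L$ and $\bm h_L$ be independent standard Gaussian vectors in $\T L$ and $(\T L)^\perp$. Then~\eqref{eq:vk} gives
\[
 \sum_Cw(C)v_k(\T C)=\sum_{L\in\mL_k}\mathbb E\big[n_L(\T^{-1}\bm g_L,\T^\top\bm h_L)\big].
\]
The two arguments are independent and symmetric, and have densities on $L$ and $L^\perp$. So $n_L$ may be replaced by $\bar n_L$, which proves sufficiency and the formula.

Now assume that the sum is invariant, with value $c$. For $L\in\mL_k$ and $E\in\mR(L)$ let
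\[
 \psi^E=\sum_Cw(C)\sum_{\substack{F\in\F_k(C)\\ F\supseteq E}}1_{N_FC},
\]
so that $n_L(\vx,\vy)=\psi^E(\vy)$ for $\vx\in\relint E$. Expanding the factor $\omega(F_0)$ in~\eqref{eq:formal}, we can write
\begin{equation}\label{eq:split}
 \sum_Cw(C)V_k(C)=\sum_{E\in\mR_k(\A)}\omega_E\,\Gamma_E .
\end{equation}
Here $\Gamma_E$ is a polynomial in the components of the flats of dimension greater than $k$, and $\Gamma_E(\alpha^{\T})=v_{d-k}(\T^{-\top}\psi^E)$ by~\eqref{eq:chain}. By Corollary~\ref{cor:transfer}, the polynomial~\eqref{eq:split} equals $c$ on all of $U$.

Choose one face $E_L\in\mR(L)$ for each $L\in\mL_k$. Evaluate~\eqref{eq:split} at the angle system that has the component $\bar e_{E_L}$ for each $L\in\mL_k$ and agrees with $\alpha^{\T}$ elsewhere. We obtain
\[
 v_{d-k}(\T^{-\top}\psi)=c\quad\text{for all }\T,\qquad\text{where }\psi=\frac12\sum_{L\in\mL_k}\big(\psi^{E_L}+\psi^{-E_L}\big).
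\]
Apply Lemma~\ref{le:top} to $\psi$, using an arrangement from whose half-spaces all the normal cones and all the subspaces $L^\perp$ can be formed. It shows that $\bar\psi$ is constant almost everywhere on each $L^\perp$, and these constants add up to $v_{d-k}(\psi)=c$.

The other subspaces $(L')^\perp$, $L'\in\mL_k$, meet $L^\perp$ in null sets. Hence $\bar\psi(\vy)=\bar n_L(\vx,\vy)$ for $\vx\in\relint E_L$ and almost all $\vy\in L^\perp$. The constant on $L^\perp$ therefore depends only on $E_L$; call it $c(E_L)$. We have $\sum_Lc(E_L)=c$ for every choice of faces. Changing one face at a time shows that $c(E_L)$ depends only on $L$, as claimed.

(c) This follows from (b) and Corollary~\ref{cor:transfer}.
\end{proof}

\begin{remark}\label{rem:equi}
Give weight one to the normal cones at the vertices of a $3$-polytope, and take $k=0$. For almost all $\vy$, the number $2\bar n_{\bm0}(\bm0,\vy)$ counts the vertices that are lost when the polytope is projected along $\vy$; this is the link between angle sums and projections used by Perles and Shephard~\cite{PS}. The condition in (b) then says that the polytope is equiprojective. Such polytopes were characterized by Hasan and Lubiw~\cite{HL} and by Buffi\`ere and Pournin~\cite{BP}; see~\cite{Cou} for planar shadows in higher dimensions.
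\end{remark}

\subsection{Applications}
We use Theorem~\ref{thm:main} to prove two uniqueness results, and to find some invariant sums that are not covered by~\eqref{eq:AL}.

\subsubsection{Tilings by cones}
A tiling is a finite family of $d$-dimensional cones with disjoint interiors that cover $\R^d$. It need not be face-to-face. Among symmetric tilings, a single coefficient of the Klivans-Swartz relation characterizes arrangements.

\begin{proposition}\label{prop:tiling}
Let $\mathcal T$ be a tiling with $-\mathcal T=\mathcal T$. Then $\sum_{C\in\mathcal T}v_{d-1}(C)$ is invariant if and only if $\mathcal T$ is the set of regions of a hyperplane arrangement.
\end{proposition}

\begin{proof}
One direction is~\eqref{eq:AL}. For the other, choose $\A$ so that the tiles are $\A$-cones. Let $H\in\A$, $\vx\in H^\times$ and $\bm0\ne\vy\in H^\perp$. Then $n_H(\vx,\pm\vy)$ is $0$ if the two regions of $\A$ containing $\vx$ lie in the same tile, and $1$ if they do not. By symmetry, $\bar n_H$ takes the same value. Theorem~\ref{thm:main}(b) shows that $H$ separates tiles either at all points of $H^\times$ or at none. The tiles are then the regions cut out by the hyperplanes of the first kind.
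\end{proof}

\begin{example}
Other coefficients can be invariant for tilings that are not arrangements. Take the $600$ cones over the facets of the regular $600$-cell in $\R^4$. The $720$ edges of this polytope form $72$ central decagons, and each edge lies in five facets~\cite{Cox}. A generic line in a plane divided into five pointed sectors misses the interiors of three of them. So $\bar n_L=\frac32$ almost everywhere for each of the $72$ planes $L$, and $\bar n_L=0$ for all other planes. With Gauss-Bonnet we get, for every $\T\in\GL(4)$,
\[
 \sum_Cv_4(\T C)=1,\qquad\sum_Cv_2(\T C)=108,\qquad\sum_Cv_0(\T C)=191 .
\]
The tiling is symmetric, and it is not an arrangement since an odd number of tiles surround each two-dimensional face. By Proposition~\ref{prop:tiling} and Theorem~\ref{thm:main}(c), the sum $\sum_Cv_3(\T_sC)$ is a transcendental function of $s$.
\end{example}

\subsubsection{Generic arrangements}
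Let $\A$ consist of $n\ge d$ hyperplanes, any $d$ of which have linearly independent normals. Colour the regions with signs $\sigma(C)=\pm1$ so that adjacent regions have opposite signs. Apart from odd weightings, which contribute nothing, there is at most one way to vary the weights in the Klivans-Swartz relation.

\begin{proposition}
Let $w$ be a weighting of the regions of $\A$ and let $2\le k\le d-1$. Then $\sum_Cw(C)v_k(C)$ is invariant if and only if
\[
 \tfrac12\big(w(C)+w(-C)\big)=a+b\,\sigma(C)
\]
for constants $a,b$, with $b=0$ if $d-k$ is even. The sum then equals $a\binom{n}{d-k}$.
\end{proposition}

\begin{proof}
We may assume that $w(C)=w(-C)$. Put $r=d-k$. A $k$-dimensional face $F$ with span $L$ lies in $2^r$ regions, whose normal cones at $F$ tile $L^\perp$. For $\vx\in\relint F$ and $\vy\in\relint N_FC$ we get $\bar n_L(\vx,\vy)=\frac12(w(C)+w(C^*))$, where $C^*$ is the region opposite to $C$ at $F$. Since $\sigma(C^*)=(-1)^r\sigma(C)$ and $|\mL_k|=\binom nr$, Theorem~\ref{thm:main}(b) gives sufficiency and the value.

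Conversely, assume invariance. The regions containing a $(k-1)$-dimensional face $E$ are indexed by $\e\in\{\pm1\}^{r+1}$. Let $\e^{(m)}$ arise from $\e$ by reversing all signs except the $m$th. By Theorem~\ref{thm:main}(b), $w(\e)+w(\e^{(m)})$ does not depend on $\e$. So a non-constant monomial $\prod_{l\in I}\e_l$ can occur in the multilinear expansion of $w$ only if $|I\setminus\{m\}|$ is odd for all $m$. This forces $I=\{1,\dots,r+1\}$ and $r$ odd. Hence $w=a_E+b_E\sigma$ on these regions, with $b_E=0$ if $r$ is even.

If $E$ and $E'$ lie in a common $k$-dimensional face, they lie in common regions of both colours, so $(a_E,b_E)=(a_{E'},b_{E'})$. Any two $(k-1)$-dimensional faces of a region are connected by such steps, and adjacent regions share such a face. The constants are therefore the same for all $E$.
\end{proof}

\subsubsection{Splitting the constant coefficient}
For $k=0$, in contrast, the relation can split into many smaller ones. Let the hyperplanes of $\A$ intersect only in the origin. For a region $C$ and an extreme ray $R$ of $C$, let $C^R$ be the region that contains $-R$ and lies on the same side as $C$ of every hyperplane containing $R$. Consider the equivalence relation generated by $C\sim C^R$.

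\begin{proposition}
For each equivalence class $\mathcal O$, the sum $\sum_{C\in\mathcal O}v_0(C)$ is invariant and is a positive integer.
\end{proposition}

\begin{proof}
Here $n_{\bm0}(\bm0,\vy)$ is the number of $C\in\mathcal O$ with $\vy\in C^\circ$. The facets of these polar cones are the cones $N_RC$. The involution $(C,R)\mapsto(C^R,-R)$ pairs them off: we have $N_RC=N_{-R}C^R$, and the two polar cones lie on opposite sides of this common facet. So the count does not change when $\vy$ crosses a facet at a generic point, and it is constant almost everywhere. It is positive because the polar cones have interior points. The claim follows from Theorem~\ref{thm:main}(b).
\end{proof}

For the braid arrangement in the hyperplane $x_1+\dots+x_n=0$, the regions are the orderings of the coordinates, and passing from $C$ to $C^R$ is a cyclic shift. The relation $\sum_Cv_0(C)=(n-1)!$ thus splits into $(n-1)!$ invariant sums of $n$ terms, each equal to one. In this case the proposition is a form of the classical cycle lemma.

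\end{document}
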